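# Differential Operators with the Closed Graph Property for Convergence in Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesari's existence theorems admit state equations whose operators are merely closed from a Sobolev space, with the weak topology, into the measurable functions, with convergence in measure. We determine all real-valued first-order operators of this kind. For a Carathéodory function $F$ and $1\le p\le\infty$, the operator $F(t,x,\nabla x)$ is closed on $(W^1_p)^n$ if and only if, for almost every $t$ and every $y$, $F(t,y,\cdot)$ is a monotone function of a null Lagrangian of degree at most $p$. The proof rests on a geometric theorem: a closed lamination convex set which disconnects the space of matrices is, up to critical points, the slab between two level sets of a null Lagrangian. We also determine the closed operators $F(\nabla^2x)$ on $W^2_p$, for $F$ continuous, $x$ a scalar function of two variables, and $p\ge2$. Up to sign, they are degenerate elliptic, or monotone functions of a linear operator, or monotone functions of a shifted Monge–Ampère operator, continued elliptically into two cones.

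**Key Words.** Closed graph property, convergence in measure, null Lagrangians, lamination convexity, Monge–Ampère operators, existence theorems.

## 1. Introduction

In Theorem 8.2 of Ref. 1, Cesari divides the state equations of a Lagrange problem into four groups. The operators $L^{(3)}$ of the third group need neither integrable values nor any compactness. They need only be closed with respect to convergence in measure. We ask which differential operators have this property.

The class is larger than that of the weakly continuous operators. It contains, for example, $\exp(\det\nabla x)$ on Lipschitz maps, and fully nonlinear elliptic operators. Three lines of earlier work bear on the question.

First, by results of Reshetnyak, Ball, and Ball, Currie, and Olver (Refs. 2–4), $F(\nabla x)$ is weakly continuous exactly when $F$ is a null Lagrangian, that is, affine on all rank-one lines. Closedness in measure only forces $F$ to be *monotone* on those lines, a condition which gives neither differentiability nor a linear equation for $F$. Its one-sided version occurs in the theory of supremal functionals (Refs. 5–6). For scalar $x$ it is the classical notion of quasimonotonicity (Ref. 7).

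Secondly, sets which cut a family of lines in a simple way have been classified in other geometries. Shult (Ref. 8) proved that a proper subset of a Grassmannian which meets each projective line in one point or contains it is a hyperplane section. Cheeger and Kleiner (Ref. 9) classified the monotone subsets of the Heisenberg group. Our sets lie in an affine chart, may have interior, and may miss lines.

Finally, Boillat characterized the Monge–Ampère equations, among smooth second-order equations, by Lax's condition of complete exceptionality (see Ref. 10).

In Section 3 we show that one closed lamination convex set which disconnects the space already determines a null Lagrangian, with no regularity assumption. In Section 4 we classify the real-valued first-order operators, in all dimensions and for all exponents. In Section 5 we classify the autonomous second-order operators in the plane for $p\ge2$; there, monotonicity on rank-one lines is no longer sufficient. Section 6 contains an existence theorem with a converse, and Section 7 some examples. We do not classify second-order operators in three or more variables, or for $p<2$.

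## 2. Notations and Known Results

Let $G\subset E^\nu$ be a bounded Lipschitz domain, and let $\mathcal M$ be the space of real $n\times\nu$ matrices. An operator $L$ from $(W^l_p(G))^n$ into the real measurable functions is *closed in measure* if $x_k\to x$ weakly and $Lx_k\to z$ in measure imply $z=Lx$. For $p=\infty$, weak means weak\*.

A *rank-one line* is a line with direction $a\otimes b\neq0$. A set is *lamination convex* if its intersection with each rank-one line is convex. A *null Lagrangian* is a linear combination of $1$ and the minors. These are exactly the functions affine on all rank-one lines (Ref. 11, Theorem 5.20). A *finite laminate* is a probability measure obtained from a Dirac mass by finitely many splittings of an atom into two, along a rank-one line, with the same barycenter.

We use two facts on Young measures (Refs. 12–13).

**(Y1)** Let $l=1$ or $2$, $1<p<\infty$, and $x_k\to x$ weakly in $W^l_p$. A subsequence of $\nabla^lx_k$ generates a Young measure $\sigma_t$. For almost every $t$, it has finite $p$th moment, barycenter $\nabla^lx(t)$, and satisfies
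$$\psi(\nabla^lx(t))\le\int\psi\,d\sigma_t\tag{1}$$
for all quasiconvex $\psi$ with $|\psi(A)|\le C(1+|A|^p)$. For $l=2$, quasiconvexity refers to Hessians. The assertion on the barycenter also holds for $p=1$.

**(Y2)** Let $l=1$, $1<q<\infty$, and $x\in W^1_q$. A measurable family $\sigma_t$ with integrable $q$th moments and barycenters $\nabla x(t)$, satisfying (1) with exponent $q$, is generated by the gradients of a sequence $x_k\to x$ weakly in $W^1_q$. If $x$ is Lipschitz and the supports are uniformly bounded, the convergence can be taken weak\* in $W^1_\infty$.

Quasiconvex functions are rank-one convex, so finite laminates satisfy (1). In either situation above, if $F$ is a Carathéodory function, then $F(t,x_k,\nabla^lx_k)\to z$ in measure if and only if
$$F(t,x(t),A)=z(t)\quad\text{for }\sigma_t\text{-a.e. }A,\ \text{ for a.e. }t.\tag{2}$$
This follows by passing to the limit in $\int_G\min(1,|F-z|)\,dt$.

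## 3. Geometric View: Lamination Convex Sets which Separate

A *flat* is an affine space $A+a\otimes E^\nu$ or $A+E^n\otimes b$, with $a,b\ne0$. Every line in a flat is a rank-one line.

Let $K$ be closed and lamination convex, and let $\Pi$ be a flat. Then $K\cap\Pi$ is closed and convex, so each point of $\Pi\setminus K$ lies in an open half-space of $\Pi$ which misses $K$. Disjoint half-spaces have parallel boundaries. Hence:

**(S)** If $\Pi$ meets two components of $\mathcal M\setminus K$, it meets them in two opposite open half-spaces, and it meets no other component.

**Lemma 3.1.** Let $K$ be closed and lamination convex. Any two distinct components $U,U'$ of $\mathcal M\setminus K$ contain points whose difference has rank one.

**Proof.** Choose $A\in U$, $B\in U'$ so that the rank $r$ of $B-A$ is least, and suppose $r\ge2$. After a translation and changes of basis, $A=0$ and $B$ is the identity of the upper left $r\times r$ block. We work in this block.

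For some $w\in E^r$, possibly zero, $U$ contains all $e_1\otimes b$ with $b\cdot w<1$. Choose an invertible $C\in U'$ near $B$ such that $v=C^{-1}e_1$ is not a multiple of $w$. Choose $b$ with $b\cdot v=1$ and $b\cdot w=0$. Then $e_1\otimes b\in U$, while $(C-e_1\otimes b)v=0$. This contradicts the minimality of $r$. ∎

For a nonconstant null Lagrangian $N$, put $\Omega(N)=[N>0,\ DN\ne0]$. This set is open and dense in $[N>0]$.

**Lemma 3.2.** Let $N,N'$ be nonconstant null Lagrangians.

(i) $\Omega(N)$ is connected.

(ii) If $[N>0]$ and $[N'>0]$ are disjoint, then $N'=\lambda(\alpha-N)$ with $\lambda>0$, $\alpha\le0$.

**Proof.** (i) Both $N$ and $DN$ are affine on a rank-one line $\ell$. If $N$ is nonconstant on $\ell$, then $\ell$ contains no critical point, and $\ell\setminus\Omega(N)$ is a ray. Otherwise, $\ell\setminus\Omega(N)$ is $\ell$ or the zero set of $DN|_\ell$. Thus the complement of $\Omega(N)$ is lamination convex.

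If $\Omega(N)$ were disconnected, Lemma 3.1 would give $A$ and $A+\xi$ in different components, with $\xi$ of rank one. By perturbing $\xi$ we may assume $DN(A)\xi\neq0$. The segment between the two points then lies in $\Omega(N)$, a contradiction.

(ii) On a flat where $N$ is nonconstant, the affine function $N'$ is bounded above on the half-space $[N>0]$. Its gradient along the flat is therefore a multiple of that of $N$. Near a triple $(A,a,b)$ where the denominator does not vanish, the quotient
$$\kappa=\frac{DN'(A)(a\otimes b)}{DN(A)(a\otimes b)}$$
is thus independent of $a$ and of $b$. It is also unchanged when $A$ moves in the direction $a\otimes b$, and these directions span $\mathcal M$. Hence $\kappa$ is locally constant, and the polynomial $N'-\kappa N$ is constant. Since $N$ takes all real values, disjointness gives the stated signs. ∎

The next lemma is the main step. The idea of recovering a function from its ratios along lines is familiar in incidence geometry (compare Refs. 8 and 14).

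**Lemma 3.3.** Let $K$ be closed and lamination convex, with disconnected complement, and let $U$ be a component of the complement. There is a nonconstant null Lagrangian $N$ with $\Omega(N)\subset U\subset[N>0]$.

**Proof.** (a) *Ratios.* Let $W$ be the union of the other components. To each flat $\Pi$ meeting $U$ we assign an affine function $h_\Pi$ on $\Pi$. If $\Pi$ meets $W$, we use (S) to choose $h_\Pi$ with $U\cap\Pi=[h_\Pi>0]$. Otherwise, we put $h_\Pi=1$.

On a line $\ell\subset\Pi$ meeting $U$, the function $h_\Pi$ is nonconstant exactly when $\ell$ meets $W$, and it then vanishes at the endpoint of the ray $\ell\cap U$. Thus, for $A,B\in U\cap\Pi$, the positive number
$$\rho(A,B)=h_\Pi(B)/h_\Pi(A)$$
does not depend on the flat containing $A,B$. Clearly,
$$\rho(A,B)\rho(B,C)=\rho(A,C)\quad\text{if }A,B,C\in U\text{ lie in one flat.}\tag{3}$$
For $\xi=a\otimes b$ and small $s$, write $\rho(A,A+s\xi)=1+s\,\omega_A(\xi)$. Each of the two kinds of flats shows that $\omega_A(a\otimes b)$ is linear in one of the factors. Hence $\omega_A$ extends to a linear form on $\mathcal M$.

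(b) *Parallelograms.* Let $A\in U$, let $a,b,a',b'$ be small, and put $C=A+a\otimes b+a'\otimes b'$. Consider
$$X_1=A+a\otimes b,\quad X_2=A+a\otimes(b+b'),\quad X_3=A+a'\otimes(b+b'),\quad X_4=A+a'\otimes b'.$$
The differences $C-X_i$ are, in order,
$$a'\otimes b',\qquad (a'-a)\otimes b',\qquad (a-a')\otimes b,\qquad a\otimes b.$$
Thus $X_i,X_{i+1}$ lie in a flat with $A$, and also in a flat with $C$. By (3), the product $\rho(A,X_i)\rho(X_i,C)$ does not depend on $i$. In particular,
$$\rho(A,X_1)\rho(X_1,C)=\rho(A,X_4)\rho(X_4,C).\tag{4}$$
This applies to every sufficiently small parallelogram with rank-one sides, since we may take $|a|=|b|$ and $|a'|=|b'|$.

(c) *Integration.* Take a small coordinate cube centered at a point of $U$. Join the center to a point $B$ of the cube by changing the entries one at a time, in a fixed order. Let $N(B)$ be the product of the ratios $\rho$ along this path. By (3) and (4),
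$$N(B+s\,e_i\otimes e_j)=N(B)\bigl(1+s\,\omega_B(e_i\otimes e_j)\bigr)$$
within the cube. So $N$ is affine in each entry, hence a polynomial. On the cube it is positive and satisfies $DN=N\omega$.

Polynomials obtained from overlapping cubes are positive multiples of one another. As $U$ is connected, one polynomial $N$ satisfies $N>0$ and $DN=N\omega$ throughout $U$.

Along a rank-one line through $A\in U$, the functions $N$ and $h_\Pi$ have the same logarithmic derivative near $A$, so they are proportional. Thus $D^2N(A)(\xi,\xi)=0$ for rank-one $\xi$ and $A\in U$, and hence for all $A$. Therefore $N$ is a null Lagrangian. It is nonconstant because, by Lemma 3.1, some rank-one line meets both $U$ and $W$.

(d) *Propagation.* If a rank-one line $\ell$ meets $U$ and $N$ is nonconstant on it, then (a) and (c) give $\ell\cap U=\ell\cap[N>0]$.

Given $B\in\Omega(N)$, choose a basis of $\mathcal M$ consisting of rank-one matrices $\xi_i$ with $DN(B)\xi_i\ne0$. A small parallelepiped around $B$ with these edge directions is then either contained in $U$ or disjoint from $U$. Since $\Omega(N)$ is connected and meets $U$, it lies in $U$. ∎

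**Theorem 3.1.** *A Separation Theorem.* Let $K\subset\mathcal M$ be closed and lamination convex, with disconnected complement. Then the complement has exactly two components, and there are a nonconstant null Lagrangian $N$ and a number $\alpha\le0$ such that
$$[\alpha\le N\le0]\ \subset\ K\ \subset\ [\alpha\le N\le0]\cup[DN=0].$$

**Proof.** Let $N,N'$ correspond to two components $U,U'$ by Lemma 3.3. By density, $[N>0]$ and $[N'>0]$ are disjoint. Lemma 3.2 gives $[N'>0]=[N<\alpha]$ with $\alpha\le0$. A third component would likewise contain a set $[N<\alpha',\ DN\neq0]$, and would meet $U'$. The inclusions now follow from Lemma 3.3. ∎

**Theorem 3.2.** A continuous function $F:\mathcal M\to E^1$ is monotone on every rank-one line if and only if $F=\phi\circ N$, with $N$ a null Lagrangian and $\phi$ continuous and nondecreasing.

**Proof.** Sufficiency is clear. For necessity, let $F$ be nonconstant and $\inf F<c<\sup F$. The set $[F=c]$ is lamination convex. By Theorem 3.1, the components of its complement are $[F>c]$ and $[F<c]$. Let $N_c^+$, $N_c^-$ correspond to them by Lemma 3.3.

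For $c'\le c$, Lemma 3.2 shows that $N^+_c$ is a decreasing affine function of $N^-_{c'}$. Hence all the $N^+_c$ are increasing affine functions of a single $N$. Off the critical set of $N$, each set $[F>c]$ therefore has the form $[N>\beta_c]$. So, for noncritical $A,B$, the inequality $N(A)\le N(B)$ implies $F(A)\le F(B)$.

Parametrize a rank-one line on which $N$ is nonconstant so that $N(A_s)=s$, and put $\phi(s)=F(A_s)$. Then $F=\phi\circ N$ at noncritical points, and everywhere by continuity. ∎

**Remark 3.1.** Theorem 3.1 applies to a single equation. Let $K$ be closed, and suppose that the Lipschitz solutions of $\nabla x\in K$ are stable under weak\* limits. Then $K$ is lamination convex. Indeed, if $A$ and $A+a\otimes b$ belong to $K$, the functions
$$x_k(t)=At+k^{-1}\chi(k\,b\cdot t)\,a,\tag{5}$$
with $\chi'$ periodic and taking the values $0,1$, are solutions. Their limit has a constant gradient, which can be any point of the segment. Thus every weakly stable equation $F(\nabla x)=0$, with $F$ continuous and taking both signs, has the form given in Theorem 3.1.

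## 4. Analytic View: First-Order Operators

**Theorem 4.1.** *Closed Operators of the First Order.* Let $F(t,y,A)$ be a real Carathéodory function on $G\times E^n\times\mathcal M$, and let $1\le p\le\infty$. The operator $Lx=F(t,x,\nabla x)$ is closed in measure on $(W^1_p(G))^n$ if and only if, for almost every $t$ and every $y$,
$$F(t,y,\cdot)=\phi\circ N,\tag{6}$$
where $\phi$ is continuous and nondecreasing, and $N$ is a null Lagrangian of degree at most $p$. Both $\phi$ and $N$ may depend on $(t,y)$.

**Proof.** *Sufficiency.* Let $x_k\to x$ weakly and $Lx_k\to z$ in measure. For almost every $t$, take $\phi,N$ corresponding to $(t,x(t))$. By (2), $N$ takes its values in the interval $\phi^{-1}(z(t))$, $\sigma_t$-almost everywhere. By (Y1), applied to the minors of order at most $p$ and their negatives,
$$N(\nabla x(t))=\int N\,d\sigma_t.$$
This number lies in the same interval, so $Lx(t)=z(t)$.

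*Necessity.* By the Scorza-Dragoni theorem, almost all of $G$ is covered by countably many compact sets $H$ such that $F$ is continuous on $H\times E^n\times\mathcal M$. We may assume that nonempty relatively open subsets of $H$ have positive measure. Fix $t_0\in H$ and $y_0\in E^n$.

(a) Suppose that $F(t_0,y_0,\cdot)$ is not monotone on some rank-one line. Changing the sign of $F$ if necessary, we find $A$, a rank-one $\xi$, a number $s_0>0$, and $c$ with
$$F(t_0,y_0,A)<c<\min\{F(t_0,y_0,A+\xi),\,F(t_0,y_0,A-s_0\xi)\}.$$
Put $x(t)=y_0+A(t-t_0)$. The same inequalities hold for $F(t,x(t),\cdot)$ on a neighborhood $H'$ of $t_0$ in $H$. Let $s_\pm(t)$ be the least positive solutions of $F(t,x(t),A\pm s\xi)=c$. They are bounded and lower semicontinuous.

On $H'$, let $\sigma_t$ be the measure on the two points $A\pm s_\pm(t)\xi$ with barycenter $A$. Elsewhere, let $\sigma_t=\delta_A$. By (Y2) and (2), there is a sequence $x_k\to x$ weak\* in $W_\infty^1$ for which $Lx_k$ converges in measure to a function equal to $c>Lx$ on $H'$. This is a contradiction. By Theorem 3.2, (6) holds on $H\times E^n$, so far without the bound on the degree.

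(b) Suppose that $F_{t_0}$ is nonconstant, where $F_t=F(t,y_0,\cdot)$. For $t\in H$ near $t_0$, write $F_t=\phi_t\circ N_t$, with $N_t(0)=0$ and with coefficient vector of length one. We claim that $N_t$ is continuous in $t$.

Let $t_j\to t$ and $N_{t_j}\to N^*$. If $F_t(A)<F_t(B)$, then $N^*(A)\le N^*(B)$. Taking $B$ with $F_t(B)>\inf F_t$, we see that $N^*$ is bounded above on some set $[N_t<\alpha]$. Lemma 3.2(ii) and the normalization give $N^*=N_t$. This proves the claim.

(c) Suppose that $N_{t_0}$ has degree $d>p$. Choose $B$ with $F_{t_0}(B)\ne F_{t_0}(0)$. On a neighborhood $H'$ of $t_0$ in $H$, we have $F_t(B)\neq F_t(0)$, and the coefficient in $N_t$ of a fixed minor of order $d$ is bounded away from zero. Let $\xi_1,\dots,\xi_d$ be the elementary matrices on the diagonal of that minor, and put
$$P_t(s)=N_t(s_1\xi_1+\dots+s_d\xi_d)-N_t(B).$$
This polynomial is affine in each $s_i$. Its coefficients are bounded, and that of $s_1\cdots s_d$ is bounded away from zero. Hence there are constants $r_0>r_1>0$, independent of $t\in H'$, with the following property. If all $|s_j|\ge r_0$, then $P_t$ has exactly one zero on the line through $s$ parallel to the $i$th axis, and the $i$th coordinate of this zero has modulus at most $r_1$.

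We build a staircase laminate, in the manner of Ref. 15. First split $\delta_0$ into equal masses at the points $(\pm r_0,\dots,\pm r_0)$, and call these atoms active. At stage $j=0,1,\dots$, take $i=1,\dots,d$ in turn. Split each active atom along the $i$th axis into an atom at the zero of $P_t$, which is never moved again, and an active atom with $s_i$ doubled. Before this splitting $|s_i|=2^jr_0$, so the fraction which stays active is at most
$$\frac{2^jr_0+r_1}{2^{j+1}r_0+r_1}\le\frac12\,(1+2^{-j}).$$
The active mass after $j$ stages is thus at most $C2^{-jd}$, and the atoms created at stage $j$ have norm at most $C2^j$.

Fix $p<q<d$, and identify $s$ with $\sum s_i\xi_i$. The limit measures $\sigma_t$ are measurable in $t$, are carried by $[N_t=N_t(B)]$, and have uniformly bounded $q$th moments. The contribution of the active atoms to the integral of a function of growth $q$ tends to zero. So $\sigma_t$ has barycenter $0$ and satisfies (1).

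Put $\sigma_t=\delta_0$ outside $H'$, and $x\equiv y_0$. By (Y2) and (2), there is a sequence $x_k\to x$ weakly in $W^1_q$, hence in $W^1_p$, for which $Lx_k$ converges in measure. On $H'$ the limit is $F_t(B)\ne Lx(t)$, a contradiction. ∎

**Remark 4.1.** For $N=\det$, the failure of closedness when $p<\nu$ is known. See Ref. 16 and the references given there.

## 5. Second-Order Operators in the Plane

Let now $G\subset E^2$, and let $\mathcal S$ be the space of symmetric $2\times2$ matrices with its usual order. We write $A<B$ when $B-A$ is positive definite.

**Theorem 5.1.** *Closed Operators of the Second Order.* Let $F:\mathcal S\to E^1$ be continuous, and let $2\le p\le\infty$. The operator $Lx=F(\nabla^2x)$ is closed in measure on $W^2_p(G)$ if and only if $F$ or $-F$ is of one of the following types.

(I) $F(A)\le F(B)$ whenever $A\le B$.

(II) $F=\phi\circ N$, with $N$ linear and $\phi$ continuous and nondecreasing.

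(III) There are $A_0\in\mathcal S$ and a continuous nondecreasing $\phi$ on $(-\infty,0]$ such that
$$F(A_0+A)=\phi(\det A)\quad\text{whenever }\det A\le0,$$
and both functions $A\mapsto F(A_0\pm A)$ are nondecreasing on the cone $A\ge0$.

**Proof of Sufficiency.** By (Y1) and (2), it is enough to consider a measure $\sigma$ carried by $[F=c]$, with barycenter $\bar A$, which satisfies (1) with exponent $2$. We must show that $F(\bar A)=c$. For type (II) this is immediate.

Put $\psi_\pm(A)=\det A$ if $\pm A>0$, and $\psi_\pm(A)=0$ otherwise. Šverák proved that these functions are quasiconvex on $\mathcal S$ (Ref. 17). Applying (1) to their translates, we find, for each $\epsilon>0$, points of the support of $\sigma$ with
$$A'>\bar A-\epsilon I,\qquad A''<\bar A+\epsilon I.\tag{7}$$
For type (I), this gives $F(\bar A-\epsilon I)\le c\le F(\bar A+\epsilon I)$, and we are done.

For type (III), take $A_0=0$ and $m=\phi(0)$. The function $\min(F,m)$ is a monotone function of $\det$, and $\int\det\,d\sigma=\det\bar A$. Hence $\min(F(\bar A),m)=\min(c,m)$, which settles the case $c<m$.

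Let $c\ge m$, so that $F(\bar A)\ge m$. If $F(\bar A)>c$, then $\bar A$ is definite, say positive. For small $\epsilon$, (7) gives $c=F(A')\ge F(\bar A-\epsilon I)>c$, which is absurd. So $F(\bar A)\le c$, which settles the case $c=m$.

If $c>m$, then $\sigma$ is carried by definite matrices, and
$$\det\bar A=\int\psi_+\,d\sigma+\int\psi_-\,d\sigma>0.$$
Say $\bar A>0$. Inequality (1) for $\psi_+$ forces $\int\psi_-\,d\sigma=0$, so the support lies in the cone $A\ge0$. By (7), $c=F(A'')\le F(\bar A+\epsilon I)$, and thus $F(\bar A)=c$. ∎

**Proof of Necessity.** We use closedness only through the following consequence.

**(C)** If finite laminates $\sigma_j$ in $\mathcal S$ have uniformly bounded supports and barycenters tending to $P$, and if $\sigma_j[F\ne c]\to0$, then $F(P)=c$.

Indeed, a splitting in the direction $b\otimes b$ is realized, off a set of small measure, by adding $k^{-2}\zeta(t)\chi(k\,b\cdot t)$ to a quadratic polynomial. Here $\zeta$ is a cutoff, $\chi$ is periodic, and $\chi''$ takes two values. The new Hessian stays within $O(1/k)$ of the segment of splitting. By iteration we obtain $x_j\to\frac12Pt\cdot t$ weak\* in $W^2_\infty$, with $Lx_j\to c$ in measure.

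In the rest of the proof, *line* means a line with direction $b\otimes b$, oriented by the order of $\mathcal S$. By (C), each set $K_c=[F=c]$ is lamination convex, so $F$ is monotone on each line. Call a line *rising* or *falling* if $F$ is nonconstant on it and is nondecreasing or nonincreasing, respectively. Both conditions are open. Let $O_+$ and $O_-$ be the unions of the rising and of the falling lines. These sets are open. If one of them is empty, $F$ or $-F$ is of type (I). We assume that neither is empty.

Call $c$ *regular* if $K_c$ has no interior and lies in $O_+\cup O_-$. Any two points $A,B$ lie on two intersecting lines, as we see by diagonalizing $B-A$. Hence $F$ takes at most one value outside $O_+\cup O_-$. So all but countably many values are regular.

**Case 1.** *For some regular $c$, the set $K=K_c$ meets $O_+\cap O_-$.*

(a) At a point of $O_+\cap O_-$, the rising and the falling directions are disjoint nonempty open subsets of a circle. So $F$ is constant on at least two lines through that point. It follows that $K$ contains a line $\ell$ and two other lines $m_1,m_2$ meeting $\ell$ at distinct points.

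The functions $1$, $\det$, and the three entries span a five-dimensional space of functions affine on lines. Some nonzero $N$ in this space vanishes on $m_1$ and $m_2$, and hence on $\ell$. Up to a factor, $N$ is affine or has the form $\det(A-A_0)+\beta$.

At one of the two crossing points at least, the quadratic form $b\mapsto DN(A)(b\otimes b)$ is nonzero. It has two null directions there, so it is indefinite. For $N=\det(A-A_0)+\beta$, this form is indefinite exactly when $\det(A-A_0)<0$, whence $\beta>0$. Thus $\Sigma=[N=0]$ is a plane or a hyperboloid of one sheet. The form is indefinite at each of its points. Two of the lines through such a point are rulings of $\Sigma$, and all the others are transversal.

The rulings near $\ell$ meet both $m_1$ and $m_2$, and the segments between the intersections lie in $K$. Hence the interior $\Sigma_0$ of $K\cap\Sigma$ relative to $\Sigma$ is nonempty.

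(b) A transversal line through $Y\in\Sigma_0$ has no other point in $K$. Suppose, on the contrary, that $X=Y+\xi$ is such a point. Choose independent rank-one $\xi_1,\xi_2,\xi_3\in\mathcal S$ close to $\xi$. For $Z$ near $X$, the line $Z-s\xi_i$ meets $\Sigma_0$ for some $s$ near $1$. So $Z\in K$ implies $Z-s\xi_i\in K$ for $0\le s\le\frac12$. Then $X-\sum s_i\xi_i\in K$ for all small $s_i\ge0$, although $K$ has no interior.

(c) By (b) and monotonicity, $F-c$ changes sign on every transversal line through a point of $\Sigma_0$. Near $Y\in\Sigma_0$, it therefore has the sign of $\epsilon N$, where $\epsilon=\pm1$ is locally constant. So the transversal lines through $Y$ include both rising and falling ones. The two lines through $Y$ on which $F$ is constant must be the rulings. Consequently, $\Sigma_0$ contains the rulings through each of its points, and $\Sigma_0=\Sigma$.

Changing the sign of $F$ if necessary, we take $\epsilon=1$. Every line on which $N$ is nonconstant crosses $\Sigma$ transversally, so $F$ rises or falls on it together with $N$. Where the form $DN(A)(b\otimes b)$ is indefinite, its null directions are limits of both rising and falling directions, and $F$ is constant along them. Thus $F$ is constant on each level set of $N$ which is a plane or a hyperboloid of one sheet.

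If $N$ is affine, $F$ is of type (II). Otherwise, $F(A_0+A)=\phi(\det A)$ for $\det A\le0$, with $\phi$ nondecreasing. All lines through points $A>A_0$ rise, and all lines through points $A<A_0$ fall. So $F$ is of type (III).

**Case 2.** *No regular level set meets $O_+\cap O_-$.*

Let $R$ and $S$ be the sets of points of $O_+$ and of $O_-$, respectively, at which $F$ has a regular value. Then $R\cap O_-=S\cap O_+=\emptyset$. Every segment of a rising line on which $F$ is nonconstant meets $R$, and similarly for falling lines and $S$. In particular, $R$ and $S$ are nonempty.

Write $A=\theta I+w$, with $w$ of trace zero and $|w|$ its operator norm. Then $\det A=\theta^2-|w|^2$, and $A\ge0$ means $\theta\ge|w|$. We call the direction $I$ vertical.

(a) *Sheets.* Let $B\in R$ and $c=F(B)$. A small order interval around $B$ lies in $O_+$ and misses $S$. So $F$ is nondecreasing on it. Since $K_c$ has no interior, no two points of $K_c$ in this interval satisfy $A<A'$. Hence
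$$F(B-\epsilon I)<c<F(B+\epsilon I)\quad\text{for small }\epsilon>0,\tag{8}$$
and near $B$ the set $K_c$ is a graph $\theta=\gamma(w)$ with Lipschitz constant at most $1$.

The set $K_c\cap R=K_c\setminus O_-$ is closed. By the Lipschitz bound, each local graph can be continued along every ray in the $w$-plane. Thus every component of $K_c\cap R$ is a graph over the whole plane. We call it a *rising sheet*. *Falling sheets*, contained in $S$, are obtained in the same way, with (8) reversed. Distinct sheets are disjoint, so one lies above the other.

(b) *Order of the sheets.* Let $\Sigma$ be a rising sheet and $\Sigma'$ a falling sheet, and say that $\Sigma$ lies above $\Sigma'$. We claim that $B>C$ for all $B\in\Sigma$, $C\in\Sigma'$.

If the two levels differ, a line through $B$ and $C$ could be neither rising nor falling. So $\det(B-C)$ does not vanish on the connected set $\Sigma\times\Sigma'$. Since $B>C$ for vertical pairs, the claim follows. If the levels agree, use (8) to choose $B-\epsilon I\in R$ at a different level and still above $\Sigma'$, and apply the preceding argument to its sheet. The case where $\Sigma$ lies below $\Sigma'$ is symmetric.

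A sheet lying between two sheets of the opposite kind would thus be contained in an order interval. This is impossible, since order intervals are bounded. Changing the sign of $F$ if necessary, we conclude that
$$B>C\quad\text{for all }B\in R,\ C\in S.\tag{9}$$

(c) Suppose that some $A_0$ satisfies $C\le A_0\le B$ for all $B\in R$, $C\in S$. The connected open set $[\det(A-A_0)<0]$ misses $R\cup S$, so $F$ is constant on it. The cone $[A>A_0]$ misses $S$, and the cone $[A<A_0]$ misses $R$. Hence $F$ is of type (III), with $\phi$ constant. It remains to prove that $A_0$ exists.

(d) Suppose that it does not. By compactness and Helly's theorem, there are at most four of the cones $[A\le B]$, $B\in R$, and $[A\ge C]$, $C\in S$, with no common point. By (9), there must be two of each kind. Let their vertices be $B_1,B_2\in R$ and $C_1,C_2\in S$.

We may assume that the four vertices lie in one regular level set. To see this, note that lowering the $B_i$ and raising the $C_i$ only shrinks the cones. Move the $B_i$ vertically to the lower of their sheets, $\Sigma$, and the $C_i$ to the higher of theirs, $\Sigma'$. Suppose that $F(\Sigma)>F(\Sigma')=c$. On a vertical segment going up from $\Sigma'$ to $\Sigma$, the last point of $K_c$ has $F>c$ just above it, and so belongs to $R$. Lower the $B_i$ to the sheet of this point. The opposite inequality is treated symmetrically. Call the common level $c$.

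(e) We construct a spiral of the kind associated with Tartar's four matrices (see Ref. 18). Let $X_j$ be the periodic sequence $B_1,C_1,B_2,C_2,\dots$, starting at $j=0$, and let $\Delta_j$ be the corresponding cones. By (9), $X_j$ is interior to $\Delta_{j\pm1}$. We define points
$$P_j\in\partial\Delta_j\cap\Delta_{j-1}\cap\Delta_{j-2}.$$
Take $P_0=C_2+sI$, with $s$ the largest number such that $P_0\le B_1,B_2$. Interchange $B_1,B_2$ if necessary, so that $P_0\in\partial\Delta_0$.

Given $P_j$, we have $P_j\notin\Delta_{j+1}$, since the four cones have no common point. The segment from $P_j$ to $X_j$ has rank-one direction and lies in $\partial\Delta_j\cap\Delta_{j-1}$. It crosses $\partial\Delta_{j+1}$ at a point
$$P_{j+1}=(1-\lambda_j)P_j+\lambda_jX_j .$$
The compact set $\Delta_j\cap\Delta_{j-1}\cap\Delta_{j-2}$ has positive distance from $\Delta_{j+1}$. Hence the $P_j$ are bounded, and $\lambda_j\ge\lambda$ for some $\lambda>0$.

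Put $\sigma_0=\delta_{P_0}$ and $\sigma_{j+1}=(1-\lambda_j)\sigma_j+\lambda_j\delta_{X_j}$. These are finite laminates with barycenters $P_j$, and their mass outside $K_c$ is at most $(1-\lambda)^j$. By (C), a limit point $P$ of the sequence $P_{4j+1}$ lies in $K_c\subset R\cup S$. But $P\in\partial\Delta_0\cap\partial\Delta_1$, so
$$\det(B_1-P)=\det(P-C_1)=0.$$
This contradicts (9), whether $P\in R$ or $P\in S$. ∎

**Remark 5.1.** The proof of sufficiency treats each $t$ separately. It therefore covers Carathéodory operators $F(t,x,\nabla x,\nabla^2x)$ which, for almost every $t$ and all values of the lower-order arguments, are of one of the three types up to sign. For type (I), sufficiency is closely related to the known stability of solutions of elliptic equations (Ref. 19).

## 6. An Existence Theorem for Lagrange Problems

Let $1<p<\infty$ and $\Gamma=\partial G$. Denote by $\mu$ the surface measure on $\Gamma$, and by $\gamma x$ the trace of $x$. We consider the problem of minimizing
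$$\mathcal I[x]=\int_Gf_0(t,x,\nabla x)\,dt+\int_\Gamma g_0(\tau,\gamma x)\,d\mu$$
over $x\in(W^1_p(G))^n$, subject to
$$F_i(t,x,\nabla x)=f_i(t,x)\quad\text{a.e. in }G,\qquad i=1,\dots,r.$$
We call the problem *standard* if all data are Carathéodory functions, $g_0\ge0$, $f_0$ is convex in its last argument,
$$f_0(t,y,A)\ge\delta(|y|^p+|A|^p)-C\quad\text{for some }\delta>0,$$
and some admissible $x$ has $\mathcal I[x]<\infty$.

**Theorem 6.1.** (i) If every $F_i$ satisfies the condition of Theorem 4.1, each standard problem has an absolute minimum.

(ii) If a continuous $F:\mathcal M\to E^1$ is not a monotone function of a null Lagrangian, some standard problem with the single state equation $F(\nabla x)=c$ has no minimum.

In particular, for $p\ge\min(n,\nu)$ and continuous $F$, all standard problems with one state equation $F(\nabla x)=f(t,x)$ have minima if and only if $F$ is a monotone function of a null Lagrangian.

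**Proof.** (i) A minimizing sequence has a subsequence which converges weakly to some $x$, with strong convergence in $L_p(G)$ and of the traces in $L_p(\Gamma)$. Then $f_i(t,x_k)\to f_i(t,x)$ in measure, so $x$ is admissible by Theorem 4.1. The classical lower semicontinuity theorem for convex integrands (Ref. 11) and Fatou's lemma show that $x$ is optimal.

(ii) By Theorem 3.2, there is a rank-one segment $T$ with $F=c$ at its ends and $F(\bar A)\ne c$ at some $\bar A\in T$. Take $g_0=0$ and
$$f_0=|y-\bar At|^p+\operatorname{dist}(A,T)^p.$$
The sequence (5) shows that the infimum is zero. The only function with $\mathcal I[x]=0$ is $x=\bar At$, which is not admissible. ∎

## 7. Examples

**Example 7.1.** The operator $x\sum_i\partial x/\partial t^i$ of Ref. 1, Section 9, is closed in measure on the whole of $W^1_1(G)$, with no integrability restriction on its values. The operator $|\operatorname{grad}x|^2$, considered there on $W^2_1(G)$, is not closed in measure on any $W^1_p(G)$. For $n=\nu$ and $\phi$ continuous, $\phi(\det\nabla x)$ is closed exactly when $\phi$ is constant, or $\phi$ is monotone and $p\ge\nu$.

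**Example 7.2.** Critical points cannot be omitted from Theorem 3.1. For $n=\nu=2$, the set $[\det=1]\cup\{0\}$ is lamination convex, since no rank-one line through $0$ meets $[\det=1]$.

**Example 7.3.** The restriction to real-valued operators is essential. Let $n=\nu=2$ and $p\ge2$. In complex notation, let $Lx=x_{\bar z}-g(x_z)$, where $g$ is any function with Lipschitz constant less than $1$. Distinct matrices $A,B$ in a level set satisfy $\det(A-B)>0$, whereas (Y1) gives
$$\iint\det(A-B)\,d\sigma_t(A)\,d\sigma_t(B)=0.$$
By this well-known argument, each $\sigma_t$ satisfying (2) is a Dirac mass. So the two-component operator $L$ is closed in measure for every such $g$.

**Example 7.4.** For second-order operators, monotonicity on rank-one lines does not imply closedness. Put
$$w_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad w_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad B_\pm=\tfrac34I\pm w_1,\quad C_\pm=-\tfrac34I\pm w_2,$$
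$$F(A)=\max\{0,\ \lambda_{\min}(A-B_\pm),\ \lambda_{\min}(C_\pm-A)\}.$$
Since $3/2>\sqrt2$, each $B_\pm$ is strictly greater than each $C_\pm$. So no rank-one line meets both a cone $[A>B_\pm]$ and a cone $[A<C_\pm]$, and $F$ is monotone on each rank-one line.

We have $F(\theta I)\to+\infty$ as $\theta\to\pm\infty$. The only possibility left by Theorem 5.1 is therefore that $F$ is of type (III). As $F$ vanishes on the matrices of trace zero, $\phi$ would vanish identically, and we would have $C_\pm\le A_0\le B_\pm$. For $A_0=\theta_0I+w_0$, these inequalities give both $\frac34-\theta_0\ge1$ and $\frac34+\theta_0\ge1$, which is impossible. Thus $F(\nabla^2x)$ is not closed in measure, even on $W^2_\infty(G)$.
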